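# Optimal dependence in multiple-try MCMC methods with many tries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high dimension, the speed of a multiple-try Metropolis algorithm depends on the covariance matrix of its $K$ Gaussian proposals. Bédard, Douc and Moulines (2012) optimized this matrix numerically for $K\le5$ and found that correlation is beneficial. We solve their optimization problem to first order as $K\to\infty$, over all covariance matrices.

For the multiple correlated-try algorithm, no covariance matrix improves on independent proposals. With unit Fisher information, the optimal speed is asymptotic to $8a^\star\ln K$, where $a^\star\approx0.524$ is an explicit constant and a sharp ceiling on the acceptance rate of long jumps. If the auxiliary points are obtained by reflection, as in the hit-and-run algorithm, the optimal speed rises to $8\ln K$ and is reached by lattice pools.

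*MSC:* 65C40; 60G15; 60G70

*Keywords:* Optimal scaling; Correlated proposals; Gaussian exceedances; Stable laws; Lattices

---

The multiple-try Metropolis (MTM) algorithm of [14] draws $K$ candidates, selects one of them, and accepts or rejects it with the help of a second, auxiliary pool. The multiple correlated-try (MCTM) algorithm of [7] allows the candidates to be dependent.

For product targets of large dimension and weights proportional to the target, [1] expressed the speed of the MCTM algorithm as a function of the $K\times K$ covariance matrix $\Sigma$ of the pool. For $2\le K\le5$, their numerical optimization shows that extreme antithetic proposals are about 20% faster than independent ones, and that the best $\Sigma$ does little better. Their hit-and-run algorithm, whose auxiliary pool is the mirror image of the first one, stops improving at $K=2$.

A large pool can carry far richer dependence: it may be arranged as a code, a tree or a lattice, and may mix several scales. We therefore ask how much the best dependence structure is worth when $K$ is large, and whether the answer depends on how the auxiliary pool is built.

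Later work does not settle this. For arbitrarily dependent Gaussian candidates of common scale and smooth strongly log-concave targets in dimension $d$, [17] bound the spectral gap by a multiple of $(\ln K+\ln d)^2/d$. That bound is the same for every dependence structure, and has no matching lower bound there. The analyses of many-try limits in [5,11,13] concern conditionally independent tries.

We show that for the MCTM algorithm, dependence is worth nothing to first order (Theorem 1). The reason is that, whatever $K$ and $\Sigma$, long jumps cannot be accepted at a rate above a universal constant $a^\star$, which independent proposals already attain (Theorem 2). Reflection removes this ceiling and multiplies the optimal speed by $1/a^\star\approx1.9$ (Theorem 4).

The difficulty is that $\Sigma$ is arbitrary, so that no decay of correlations in the style of [3] is available. We replace it with a general fact (Theorem 5): when the expected number of high exceedances of a Gaussian vector is bounded, two simultaneous exceedances cannot have a positive correlation bounded away from both 0 and 1. The closest earlier results are the multiple-peak theorems of [6,8]. They produce many nearly orthogonal near-maxima, whereas we need a constraint on every pair.

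Section 1 describes the two algorithms and their speeds. Sections 2 and 3 give the results for each of them, and Section 4 discusses their scope. The Appendix proves the acceptance ceiling.

## 1. Multiple-try algorithms and their speed

We work under the assumption of [1].

(A1) The target is $\pi_T(x)=\prod_{t=0}^Tf(x_t)$, where the density $f$ is positive and $C^2$, $[\ln f]''$ is bounded and Lipschitz, and $\int f\,|[\ln f]'|^4<\infty$.

We choose units in which $\mathcal I=\int f\,\{[\ln f]'\}^2=1$. In general, all covariances and speeds below are to be divided by $\mathcal I$.

### 1.1. Two constructions of the auxiliary pool

Let $\mathcal C_K$ be the set of nonnegative definite $K\times K$ matrices with positive diagonal. A *pool* with covariance $\Sigma\in\mathcal C_K$ is a family $U=(U^i)_{i=1}^K$ of vectors of $\mathbb R^{T+1}$ such that the $(U^i_t)_{i=1}^K$, $0\le t\le T$, are i.i.d. $\mathcal N(0,\Sigma)$. Let $x$ be the current state.

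**Algorithm 1** (*MCTM*).

(a) Draw a pool $U$ and set $Y^i=x+T^{-1/2}U^i$.

(b) Select $J=j$ with probability proportional to $\pi_T(Y^j)$.

(c) Draw a new pool $\tilde U$, conditioned on $\tilde U^J=-U^J$.

(d) Move to $Y^J$ with probability
$$1\wedge\frac{\sum_i\pi_T(Y^i)}{\sum_i\pi_T(Y^J+T^{-1/2}\tilde U^i)}.$$

**Algorithm 2** (*MTM with reflection*). Proceed as in Algorithm 1, but take $\tilde U=-U$ in step (c).

Algorithm 2 is reversible, since it is the Metropolis rule for the volume-preserving involution $(x,U,j)\mapsto(x+T^{-1/2}U^j,-U,j)$. When $\Sigma$ has rank one, it is the hit-and-run algorithm of [1].

### 1.2. The speed

The *speed* is the limit, as $T\to\infty$, of the expected squared jump distance in stationarity. For Algorithm 1 and for hit-and-run, it equals the speed of the limiting Langevin diffusion in [1, Theorems 2 and 3].

Choose vectors $v_i$ in a Euclidean space with $\langle v_i,v_k\rangle=\Sigma^{i,k}$, and set $\ell_i=|v_i|$. Define
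$$L_i(g)=\langle g,v_i\rangle-\ell_i^2/2,\qquad S(g)=\sum_ie^{L_i(g)},\qquad p_i=e^{L_i}/S.$$
For a standard Gaussian vector $g$, the density of $L_j(g)$ is $n_j(u)e^{-u/2}$, where
$$n_j(u)=(2\pi\ell_j^2)^{-1/2}\exp\{-\ell_j^2/8-u^2/(2\ell_j^2)\}.$$
Given $L_j(g)=u$, write
$$g=\Big(\frac12+\frac u{\ell_j^2}\Big)v_j+z,\qquad g'=\Big(\frac12-\frac u{\ell_j^2}\Big)v_j+z',\tag{1}$$
where $z$ is standard Gaussian on $v_j^\perp$. For Algorithm 1, $z'$ is an independent copy of $z$. For Algorithm 2, $z'=-z$.

By [1, Lemmas 9 and 10], the log-density ratios, relative to $x$, of the points in step (d) are asymptotically Gaussian. They have the covariance of the corresponding increments, and each mean is minus half the variance. Comparing means and covariances identifies the limits, for index $j$, as $L_i(g)$ for the candidates and $u+L_i(g')$ for the auxiliary points. Hence candidate $j$ is selected and accepted with limiting probability
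$$\alpha_j=\int n_j(u)\,\mathbb E\left[\frac{e^{u/2}}{S(g)}\wedge\frac{e^{-u/2}}{S(g')}\right]du.\tag{2}$$

The acceptance rate is $\sum_j\alpha_j$ and the speed is $\sum_j\ell_j^2\alpha_j$. We denote them by $\alpha(\Sigma),\lambda(\Sigma)$ for Algorithm 1 and by $\bar\alpha(\Sigma),\bar\lambda(\Sigma)$ for Algorithm 2.

Since $S(g)\ge e^u$ and $S(g')\ge e^{-u}$, the minimum in (2) is at most $e^{-|u|/2}\le1$. Thus, for both algorithms,
$$\alpha_j\le e^{-\ell_j^2/8}.\tag{3}$$
This is a form of the comparison with a single try in [17, Theorem 1].

## 2. Large pools in the multiple correlated-try algorithm

Let $Z,Z'$ be independent standard normal variables. For $b>0$, define
$$a(b)=b\sqrt{\frac2\pi}\;\mathbb E\int_{\mathbb R}\frac{dh}{(e^h+e^{-h}b^2/Z^2)\vee(e^{-h}+e^hb^2/Z'^2)},\qquad a^\star=\max_{b>0}a(b).\tag{4}$$
The function $a$ is continuous and vanishes at $0$ and $\infty$, so the maximum is attained. Because
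$$\int_{\mathbb R}\frac{dh}{e^h+\zeta e^{-h}}=\frac\pi{2\sqrt\zeta},\tag{5}$$
we have $a^\star\le\sqrt{\pi/2}\;\mathbb E[|Z|\wedge|Z'|]=2-\sqrt2$. Numerical quadrature gives $a^\star\approx0.524$, attained near $b=1$. The proofs do not use these two numerical values.

**Theorem 1.** *As $K\to\infty$,*
$$\sup_{\Sigma\in\mathcal C_K}\lambda(\Sigma)\sim\sup_{\ell>0}\lambda(\ell^2\mathrm I_K)\sim8a^\star\ln K.$$
*If $\Sigma_K$ has constant diagonal $\ell_K^2$ and $\lambda(\Sigma_K)\sim8a^\star\ln K$, then $\ell_K^2\sim8\ln K$ and $\alpha(\Sigma_K)\to a^\star$.*

The obstruction persists when the number of tries is unlimited.

**Theorem 2.** *As $\ell\to\infty$,*
$$\sup\{\alpha(\Sigma):K\ge1,\ \Sigma\in\mathcal C_K,\ \Sigma^{i,i}=\ell^2\text{ for all }i\}\longrightarrow a^\star.$$

Both theorems are proved in the Appendix. Their lower bounds come from the next proposition. The stable limit in its proof is the classical one for sums of random exponentials [2].

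**Proposition 3.** *Let $\Sigma$ have diagonal $\ell^2$ and all correlations equal to $0$ (independent proposals) or all equal to $-1/(K-1)$ (extreme antithetic proposals). If $K\to\infty$ and $K\ell^{-1}e^{-\ell^2/8}\to b\in(0,\infty)$, then $\alpha(\Sigma)\to a(b)$.*

**Proof.** We have $Kn_j(u)\to b/\sqrt{2\pi}$ boundedly. In the independent case, for $s>0$,
$$(K-1)\,\mathbb E[1-\exp(-se^{L_i})]\to\frac b{\sqrt{2\pi}}\int e^{-u/2}(1-e^{-se^u})\,du=b\sqrt{2s}.$$
Since $\mathbb E\,e^{-sb^2/Z^2}=e^{-b\sqrt{2s}}$, the independent variables $S(g)-e^u$ and $S(g')-e^{-u}$ converge in law to $b^2/Z^2$ and $b^2/Z'^2$.

In the antithetic case, given $L_j=u$, we may write for $i\ne j$
$$L_i=\ell\sqrt{\tfrac K{K-1}}\,(Z_i-\bar Z)-\frac{\ell^2}2-\frac{u+\ell^2/2}{K-1},$$
where the $K-1$ variables $Z_i$ are i.i.d. standard normal with average $\bar Z$. The maximal difference from $\ell Z_i-\ell^2/2$ tends to zero in probability, so the limits are the same. Dominated convergence in (2), with $u=2h$, gives (4). □

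## 3. Large pools in the algorithm with reflection

We extend hit-and-run by drawing $n$ Gaussian search directions and trying short integer combinations of them. Let $\Sigma_{K,n,h}$ be the Gram matrix of $K$ shortest nonzero vectors of the lattice $h\mathbb Z^n$.

**Theorem 4.** *For every $\Sigma\in\mathcal C_K$, $\bar\lambda(\Sigma)\le8\ln(K+1)$. Moreover, there are $h_K\to\infty$ and $n_K=(\ln K)^{1+o(1)}$ such that*
$$\bar\lambda(\Sigma_{K,n_K,h_K})\sim8\ln K,\qquad\bar\alpha(\Sigma_{K,n_K,h_K})\to1.$$

**Proof.** By (3), $\bar\lambda\le8\sum_j\alpha_j\ln(1/\alpha_j)$. This is at most $8\ln(K+1)$, because $\sum_j\alpha_j\le1$.

For the construction, index the candidates by $v\in h\mathbb Z^n$, and let $S_\infty\ge S$ be the sum of $e^{L_v}$ over the whole lattice. Here $g'=v-g$, and $L_v(g)+L_w(v-g)=L_{v-w}(g)$. Since $w\mapsto v-w$ permutes the lattice, $e^{L_v(g)}S_\infty(g')=S_\infty(g)$. Hence every member $v$ of the pool satisfies
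$$\alpha_v\ge P(v):=\mathbb E[e^{L_v}/S_\infty].$$

Under the probability $P$, the coordinates of $v$ are i.i.d. Their second moment $m_h$ is finite, since $P(v)\le\mathbb E[1\wedge e^{L_v}]\le e^{-|v|^2/8}$. In dimension one and for large $h$, $e^{L_h}/S_\infty\ge1/3$ when $g\in[h/2,h]$. Therefore $m_h\ge ch\,e^{-h^2/8}$, and
$$\ln\sum_{k\in\mathbb Z}e^{-k^2h^2/8}\le3e^{-h^2/8}\le Cm_h/h.$$

Let $R=nm_h(1+1/h)$. The number of lattice points with $|v|^2\le R$ is at most
$$e^{R/8}\sum_ve^{-|v|^2/8}\le\exp\{nm_h(1+C'/h)/8\}.$$
Fix $h$, and take the largest $n$ for which this bound is at most $K$. The pool then contains every $v$ with $0<|v|^2\le R$. By the law of large numbers, as $K\to\infty$, we have $\bar\alpha\to1$ and
$$\bar\lambda\ge(1-o(1))\,nm_h=(1-o(1))\frac{8\ln K}{1+C'/h}.$$
It remains to let $h=h_K$ grow sufficiently slowly. □

## 4. Discussion

### 4.1. The value of dependence

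In [1, Tables 1 and 2], the optimal acceptance rates for $K=5$ are 0.41 for independent proposals and 0.55 for extreme antithetic ones, and the ratio of the speeds is 1.23. By Theorem 1 and Proposition 3, both rates tend to $a^\star$ and the ratio tends to 1. The unconstrained optimum of [1, Table 3] has the same first-order speed. The antithetic gain is thus an effect of small pools.

By (1), the two algorithms differ only in whether $z'$ is redrawn or equals $-z$. Redrawing it puts independent $1/2$-stable noise in the numerator and the denominator of the acceptance ratio. The Appendix shows that no covariance can suppress this noise for long jumps. With reflection on a lattice, the two sums are nearly equal.

### 4.2. Scope

The dimension tends to infinity before $K$ does, and we obtain no rate in Theorems 1 and 2. The results therefore do not say from which $K$ onwards a lattice pool becomes preferable. As in the theorems of [1], the weights are proportional to the target. Theorems 1 and 2 make no claim about the locally balanced weights of [11].

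## Appendix. The acceptance ceiling

We first prove a general result on Gaussian vectors, then deduce a bound on acceptance rates, and finally apply it to the MCTM algorithm. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Constants $c,C>0$ may change from line to line.

### A.1. Simultaneous exceedances of a Gaussian vector

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$, $\kappa\ge1$ and $\delta>0$. The following holds for all sufficiently large $t$. For every finite centered Gaussian vector $(\xi_i)$ with unit variances and correlations $\rho_{ik}$, and all thresholds $t_i\in[t,\kappa t]$,*
$$\mathbb P\big(\exists\,i,k:\ \xi_i\ge t_i,\ \xi_k\ge t_k,\ \epsilon\le\rho_{ik}\le1-\epsilon\big)\le\delta\sum_i\mathbb P(\xi_i\ge t_i).$$

We use two published facts about a standard Gaussian vector $g$.

(E) If $M$ is convex, then $x\mapsto\Phi^{-1}(\mathbb P(M(g)\le x))$ is concave [9]. Its use for lower tails follows [16].

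(V) Let $g_r=e^{-r}g+\sqrt{1-e^{-2r}}\,\hat g$, where $\hat g$ is an independent copy of $g$. For Lipschitz $\psi$,
$$\operatorname{Var}\psi(g)=\int_0^\infty e^{-r}\,\mathbb E\langle\nabla\psi(g),\nabla\psi(g_r)\rangle\,dr.$$
Moreover, $\mathbb E[\theta(g)\theta(g_r)]\ge(\mathbb E\,\theta(g))^2$ for square integrable $\theta$, so the integrand is nonnegative. See [6].

We also need an auxiliary version of Talagrand's positivity principle (see [15]), which we prove in the form required here. The martingale step is in the spirit of [10].

**Lemma 6.** *Let $(e_i)$ be finitely many vectors of norm at most one, let $c_i\in\mathbb R$, and let $\mu_i(x)\propto\exp(c_i+\langle x,e_i\rangle)$ be probability weights. For every $\eta>0$,*
$$\mathbb E\sum_{i,k}\mu_i(tg)\mu_k(tg)\,\mathbb 1\{\langle e_i,e_k\rangle\le-\eta\}\to0\quad\text{as }t\to\infty,$$
*uniformly in the dimension and in $(e_i,c_i)$.*

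**Proof.** Set $F(x)=\ln\sum_ie^{c_i+\langle x,e_i\rangle}$ and, for integers $m\ge1$,
$$\Psi(x,x')=\ln\sum_{i,k}\mu_i(x)\mu_k(x')e^{-m\langle e_i,e_k\rangle},\qquad R_m(x)=\Psi(x,x)/m.$$
The function $R_m$ takes values in $[-1,1]$, is $4/m$-Lipschitz, and is nondecreasing in $m$. The sum in the lemma is at most $1\wedge e^{m(R_m-\eta)}$. It is therefore enough to show that $\mathbb E(R_m(tg))_+\to0$ for each $m$.

*Step 1: decoupling.* Let $\pi$ be the probability on pairs $(i,k)$ proportional to the terms of $\Psi(x,x')$, and let $\pi_0$ be the product of its marginals. Then
$$\sum_a\partial_{x_a}\partial_{x'_a}\Psi=\sum_{i,k}(\pi-\pi_0)_{ik}\langle e_i,e_k\rangle=-\frac1m\sum_{i,k}(\pi-\pi_0)_{ik}\ln\frac{\pi_{ik}}{(\pi_0)_{ik}}\le0.$$
By Gaussian interpolation, $\mathbb E\,\Psi(x+\sqrt\tau g,x+\sqrt\tau g)\le\mathbb E\,\Psi(x+\sqrt\tau g,x+\sqrt\tau\hat g)$.

Put $\nu=\mathbb E\,\mu(x+\sqrt\tau g)$, and let $\gamma$ be the operator norm of the covariance of $e_i$ under $\nu$. Under $\nu\otimes\nu$, the product $\langle e_i,e_k\rangle$ has nonnegative mean and variance at most $3\gamma$. Jensen's inequality thus gives
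$$\mathbb E\,R_m(x+\sqrt\tau g)\le\frac1m\ln\sum_{i,k}\nu_i\nu_ke^{-m\langle e_i,e_k\rangle}\le e^m\sqrt{3\gamma}.\tag{A.1}$$

*Step 2: a bound on $\gamma$.* Let $\tau\ge1$, $H(x,\tau)=\mathbb E\,\nabla^2F(x+\sqrt\tau g)$ and $d=\sqrt\tau\,\|H(x,\tau)\|$. For a unit vector $\theta$, write $g=s\theta+z$ with $z\perp\theta$, and set $\phi(s,z)=\tau^{-1/2}F(x+\sqrt\tau g)$. This function is convex and 1-Lipschitz. Also $\mathbb E\,\phi_{ss}\le d$, and
$$\operatorname{Var}_\nu\langle e_i,\theta\rangle=\langle\theta,H\theta\rangle+\operatorname{Var}\phi_s.$$

For $|s|\le L$, the derivative $\phi_s$ differs from $\{\phi(L,z)-\phi(-L,z)\}/(2L)$ by at most $\phi_s(L,z)-\phi_s(-L,z)$, whose mean is at most $d/\varphi(L)$. The quotient is $1/L$-Lipschitz in $z$, so its standard deviation is at most $1/L$. Since $\mathbb P(|s|>L)\le1/L$, the variable $\phi_s$ is within $d/\varphi(L)+3/L$ of a constant in $L^1$. Hence, for every $L>0$,
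$$\gamma\le3d/\varphi(L)+6/L.\tag{A.2}$$

*Step 3: choice of $\tau$.* Write $tg=B_{t^2}$ for a Brownian motion $B$. The martingale $\mathbb E[\nabla F(B_{t^2})\mid B_s]$ is bounded by 1 and has diffusion matrix $H(B_s,t^2-s)$. Therefore
$$\int_0^{t^2}\mathbb E\|H(B_{t^2-\tau},\tau)\|^2\,d\tau\le1.$$
For $1<\tau_1\le t^2$, some $\tau\in[1,\tau_1]$ thus satisfies $\mathbb E\,d^2\le1/\ln\tau_1$ at $x=B_{t^2-\tau}$. By (A.1) and (A.2),
$$\mathbb E\big(\mathbb E[R_m\mid B_{t^2-\tau}]\big)_+\le e^m\varpi(\tau_1),$$
where $R_m=R_m(B_{t^2})$ and $\varpi$ is a universal function tending to 0 at infinity.

For $m'\ge m$, the Poincaré inequality puts $R_{m'}$ within $4\sqrt{\tau_1}/m'$ of its conditional mean in $L^1$. Consequently,
$$\mathbb E(R_m)_+\le\mathbb E(R_{m'})_+\le e^m\varpi(\tau_1)+\mathbb E[R_{m'}-R_m]+4\sqrt{\tau_1}/m'.$$

Take any sequence of systems with $t\to\infty$, and a subsequence along which $\mathbb E\,R_m\to r_m$ for every $m$. Let $t$, then $m'$, then $\tau_1$ tend to infinity. This gives $\limsup\mathbb E(R_m)_+\le\sup_{m'}r_{m'}-r_m$. The left side is nondecreasing in $m$ and the right side tends to 0, so the left side is zero. □

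**Proof of Theorem 5.** Suppose the inequality fails along a sequence with $t\to\infty$. Call $i$ and $k$ *neighbors* if $\epsilon\le\rho_{ik}\le1-\epsilon$, and let $P_i=\mathbb P(\xi_i\ge t_i)$. Necessarily $\sum P_i\le1/\delta$. If $\sum P_i<1$, replace the vector by $\lceil1/\sum P_i\rceil$ independent copies of it. We may thus assume that $\sum P_i\le C_0$, and that two neighbors exceed their thresholds with probability at least $c_0>0$.

Write $\xi_i=\langle g,e_i\rangle$, put $\beta=\kappa+1$, and define
$$X_i=t(\xi_i-t_i),\qquad F=\beta^{-1}\ln\sum_ie^{\beta X_i},\qquad\mu_i=e^{\beta(X_i-F)}.$$
The density of $X_i$ is $t^{-1}\varphi(t_i+x/t)\le CP_ie^{-xt_i/t}$. So the sum $\iota$ of these densities satisfies
$$\iota(x)\le Ce^{-x}\quad(x\ge0),\qquad\iota(x)\le Ce^{\kappa|x|}\quad(x\le0).\tag{A.3}$$
It follows that $F$ is bounded above in probability and that, for $s\ge0$,
$$\mathbb E\Big[\mathbb 1\{F\ge0\}\sum_i\mu_i\mathbb 1\{X_i<-s\}\Big]\le Ce^{-s}.\tag{A.4}$$
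Fix $A>0$ with $\mathbb P(F\ge A)\le c_0/2$.

*Step 1: every low point has a higher neighbor.* Let $c_1=c_0/(4C_0)$, and let $E_i$ be the event that both $X_i$ and the maximum of $X$ over the neighbors of $i$ lie in $[0,A]$. As long as some index satisfies $\mathbb P(E_i)<c_1P_i$, delete it and recompute the events.

Consider the event that the original $F$ is below $A$ and two remaining neighbors have $X\ge0$. Deleting $i$ lowers its probability by at most $c_1P_i$, so the final probability is at least $c_2=c_0/4$. From now on, all quantities refer to the remaining indices. Then (A.3) and (A.4) still hold, and $D=\{0<F<A\}$ has probability at least $c_2$.

Let $M_i$ be the maximum of $X_k-\rho_{ik}X_i$ over the neighbors $k$ of $i$. It is convex in $g$, has no atoms, and is independent of $X_i$. On $E_i$ we have $|M_i|\le A$, so $\mathbb P(|M_i|\le A)\ge c_1$.

The concave function in (E) therefore increases by at least $c_1$ on $[-A,A]$, and is at most $\Phi^{-1}(1-c_1)$ at $-A$. Hence $\mathbb P(M_i\le-y)\le Ce^{-cy^2}$ for $y\ge0$, uniformly in $i$. By (A.3), the event
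$$\mathcal E=\{M_i\ge-|X_i|^{2/3}\text{ for every }i\text{ with }X_i<-\bar s\}$$
fails with probability at most $C\int_{\bar s}^\infty e^{\kappa s-cs^{4/3}}ds$. Fix $\bar s\ge(2/\epsilon)^3$ so that this is at most $c_2^2/4$.

*Step 2: a triangle inequality.* Fix $s,\eta>0$. On $D$, outside an event of probability $o(1)$, all indices $i,j,k$ at which $X\ge-s$ satisfy
$$\rho_{jk}\ge-\eta,\qquad\rho_{jk}\ge\rho_{ij}\rho_{ik}-\eta.\tag{A.5}$$
Indeed, such a pair has $\mu_j\mu_k\ge e^{-2\beta(s+A)}$, so Lemma 6 gives the first inequality.

For the second, condition on $X_i=x$ and apply Lemma 6 to the vectors $e_j-\rho_{ij}e_i$, whose inner products are $\rho_{jk}-\rho_{ij}\rho_{ik}$. The conditional probability of a violation on $D$ is $o(1)$, uniformly in $i$ and $x$. Now integrate over $x\in[-s,A]$ and sum over $i$, using (A.3).

*Step 3: low points stay correlated with the top.* Put $f_i=\sum_k\mu_k\rho_{ik}$. We claim that there is $c_3>0$ such that, for every fixed $s\ge\bar s$,
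$$\min\{f_i:X_i\ge-s\}\ge\frac{c_3}s\,\mathbb 1_{\mathcal E}-o_{\mathbb P}(1)\quad\text{on }D.\tag{A.6}$$
By (A.4) and the first inequality of (A.5), both used with an arbitrarily large depth, the negative terms of these $f_i$ contribute $o_{\mathbb P}(1)$ uniformly.

On $\mathcal E$, start from an index $i_0$ with $X_{i_0}\ge-s$. While $s_n=-X_{i_n}>\bar s$, let $i_{n+1}$ be a neighbor attaining $M_{i_n}$, and put $\rho_n=\rho_{i_ni_{n+1}}$. Then
$$s_{n+1}\le\rho_ns_n+s_n^{2/3}\le(1-\epsilon/2)s_n.$$
The path stops after $m\le C\ln s$ steps, and $\sum_{n<m}s_n^{-1/3}\le C$. Use $\rho_n\ge(s_{n+1}/s_n)(1+\epsilon^{-1}s_n^{-1/3})^{-1}$ for $n\le m-2$, and $\rho_{m-1}\ge\epsilon$. This gives $\prod_{n<m}\rho_n\ge c/s$.

Iterating (A.5) yields $\rho_{i_0i_m}\ge c/s-m\eta$. Since $\mu_{i_m}\ge e^{-\beta(\bar s+A)}$ and $\eta$ is arbitrary, (A.6) follows.

*Step 4: a divergent variance.* Apply (V) to $\psi=(F\vee0)\wedge A$, whose gradient is $t\mathbb 1_D\sum_k\mu_ke_k$. With $r=\tau/t^2$ and an index $I$ drawn from $\mu(g)$,
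$$A^2\ge\int_0^\infty e^{-\tau/t^2}k_t(\tau)\,d\tau,\qquad k_t(\tau)=\mathbb E[\mathbb 1_D(g)\mathbb 1_D(g_r)f_I(g_r)]\ge0.$$
The event $\{g\in D,\ g_r\in D\cap\mathcal E\}$ has probability at least $3c_2^2/4$. Moreover, for a standard normal $Z$,
$$X_I(g_r)\ge-|X_I(g)|-\kappa\tau-\sqrt{2\tau}\,|Z|,$$
and $X_I(g)$ is tight on $D$ by (A.4).

So for $\tau$ larger than some $\tau_0$, the above event holds together with $X_I(g_r)\ge-2\kappa\tau$ with probability at least $c_2^2/2$. There, (A.6) gives $f_I(g_r)\ge c_3/(2\kappa\tau)-o_{\mathbb P}(1)$. On the rest of $\{g\in D,\ g_r\in D\}$, the variable $X_I(g_r)$ is tight for fixed $\tau$, and (A.6) gives $f_I(g_r)\ge-o_{\mathbb P}(1)$.

Since $|f_I|\le1$, we conclude that $\liminf_tk_t(\tau)\ge c/\tau$ for all $\tau\ge\tau_0$. Fatou's lemma now gives $A^2\ge\int_{\tau_0}^\infty c\,d\tau/\tau$, a contradiction. □

### A.2. Acceptance of long jumps

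Fix $\epsilon\in(0,1)$. Consider a sequence of covariance matrices, indexed by $N\to\infty$, such that:

(B1) $\epsilon N\le\ell_i^2\le9N$ for all $i$.

(B2) Either $K\le e^N$, or all the $\ell_i$ are equal.

**Theorem 7.** *Under (B1) and (B2), $\limsup_N\alpha(\Sigma)\le a^\star$.*

Let $\rho_{ik}$ be the correlations of $\Sigma$, and write $i\sim k$ if $\rho_{ik}>1/2$. Define the bounded quantities
$$q_{ik}=\langle v_i,v_k\rangle/\ell_k^2,\qquad\varepsilon_{ik}=|q_{ik}-\mathbb 1_{i\sim k}|+|q_{ki}-\mathbb 1_{i\sim k}|.$$
Since $\rho_{ik}^2=q_{ik}q_{ki}$, the relation $\sim$ is transitive on any set of indices on which all $\varepsilon_{ik}$ are below a small absolute constant. Define also
$$\beta_i(u)=\mathbb E[1/S\mid L_i=u],\qquad W_i=\ln\{S\,\beta_i(L_i)\}.$$
Then
$$|(\ln\beta_i)'|\le C,\qquad|\nabla W_i|\le C\sqrt N,\qquad\sum_i\mathbb E[e^{L_i}\beta_i(L_i)]=1.\tag{A.7}$$

The next lemma shows that the relevant candidates form almost orthogonal clusters.

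**Lemma 8.** *For fixed $M$, let $G_i=\{|W_i|\le M^2,\ |L_i|\le MN^{2/3}\}$. Then*
$$\mathbb E\sum_{i,k}p_ip_k\mathbb 1_{G_i\cap G_k}\,\varepsilon_{ik}\to0.$$

**Proof.** Fix a small $\eta>0$. Pairs with $\rho_{ik}\le-\eta$ contribute $o(1)$ by Lemma 6. Pairs with $|\rho_{ik}|<\eta$ have $\varepsilon_{ik}\le C\eta$.

Pairs with $\rho_{ik}>1-\eta$ contribute at most $C\sqrt\eta+o(1)$. This is clear if the $\ell_i$ are equal. If $K\le e^N$, put $e_i=v_i/\ell_i$. By a union bound, with probability $1-o(1)$ all pairs satisfy $|\langle g,e_i-e_k\rangle|\le3\sqrt N|e_i-e_k|$. On $G_i$ we have $\langle g,e_i\rangle=\ell_i/2+o(\sqrt N)$. Hence $|\ell_i-\ell_k|\le C\sqrt{\eta N}$ for the pairs concerned, which gives the bound.

It remains to treat the set $\mathcal B$ of pairs with $\eta\le\rho_{ik}\le1-\eta$. For integers $r$ and $m$, put
$$\theta^r_{im}=(1\wedge e^{m-r-2})\,\mathbb 1\{|m|\le MN^{2/3}+1,\ |r+\ln\beta_i(m)|\le M^2+C\}.$$
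Fix $r$. Retain each event $\{L_i\ge m\}$ with probability $\theta^r_{im}$, independently of one another and of $g$. The standardized thresholds $\ell_i/2+m/\ell_i$ are all of order $\sqrt N$, so Theorem 5 applies to the retained list.

Suppose $\lfloor\ln S(g)\rfloor=r$, and consider the labels $(i,\lfloor L_i\rfloor)$ for which $G_i$ holds. If the constant $C$ above is large enough, their retention probabilities lie in $[e^{-3}p_i,e^{-1}p_i]$. Among these labels, exactly those of $i$ and $k$ are retained with probability at least $cp_ip_k$. Theorem 5 therefore gives, uniformly in $r$,
$$\mathbb E\Big[\mathbb 1\{\lfloor\ln S\rfloor=r\}\sum_{\mathcal B}p_ip_k\mathbb 1_{G_i\cap G_k}\Big]\le o(1)\sum_{i,m}\theta^r_{im}\,\mathbb P(L_i\ge m).$$

Now sum over $r$. We have $\sum_r\theta^r_{im}\le C_Me^m\beta_i(m)$, and $\mathbb P(L_i\ge m)\le C\,\mathbb P(m\le L_i<m+1)$ in the allowed range of $m$. By (A.7), the total is $o(1)$. □

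The proof of Theorem 7 uses Gaussian integration by parts in the manner of the Ghirlanda–Guerra identities [12]. The idea that invariance forces a mixture of Poisson processes with exponential intensity, and hence of stable sums, comes from [18].

**Proof of Theorem 7.** Pass to a subsequence along which $\alpha(\Sigma)$ converges.

*Step 1: accepted moves.* Let $\mathbb Q$ be the measure on $(j,u,z,z')$ defined by the integrand of (2). Its mass is $\alpha(\Sigma)$, and it is invariant under $(u,z,z')\mapsto(-u,z',z)$. Its $(j,g)$-marginal is dominated by $p_j(g)\,\mathbb P(dg)$.

Let $m>0$. Since $p_j=e^{L_j}\beta_j(L_j)e^{-W_j}$, (A.7) gives $\mathbb Q(W_j(g)>m)\le e^{-m}$. Bounding the minimum in (2) by its second argument and applying Markov's inequality in $z$ gives $\mathbb Q(W_j(g)<-m)\le e^{-m}$.

The log-ratio of the two arguments in (2) is $\Delta=\ln S(g)-\ln S(g')-u$. We have $\mathbb Q(\Delta<-m)\le e^{-m}$, and by symmetry $\mathbb Q(\Delta>m)\le e^{-m}$. Also, $\operatorname{Var}\ln S\le9N$ by the Poincaré inequality. Hence $W_j(g)$ and $u/\sqrt N$ are tight under $\mathbb Q$.

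*Step 2: damping the other candidates.* Define
$$D_i=\frac{|W_i|}M+\frac{|L_i|}{N^{2/3}},\qquad\tilde S=\sum_ie^{L_i-D_i},\qquad\tilde p_i=\frac{e^{L_i-D_i}}{\tilde S},$$
$$\omega=\Big(1-\frac2M\ln\frac S{\tilde S}\Big)_+,\qquad\chi_j=\omega e^{-D_j}.$$
On $\{\omega>0\}$ we have $\tilde p_i\le e^{M/2-D_i}p_i$. There, the indices for which $G_i$ fails have $\tilde p$-mass at most $e^{-M/2}$, and $\sum_i\tilde p_i|L_i|\le e^{M/2}N^{2/3}$. By Lemma 8, we can let $M=M_N\to\infty$ so slowly that
$$\mathbb E\Big[\mathbb 1\{\omega>0\}\sum_{i,k}\tilde p_i\tilde p_k\big(\varepsilon_{ik}+|L_i|/N\big)\Big]\to0.\tag{A.8}$$
By (A.7), uniformly in $i$ and $g$,
$$|\nabla D_i|=o(\sqrt N),\qquad|\nabla\omega|\le o(\sqrt N)\,\mathbb 1\{\omega>0\}\quad\text{a.e.}\tag{A.9}$$

Step 1 shows that $D_j(g)\to0$ in $\mathbb Q$-measure. Since $\sum_jp_j\mathbb 1\{D_j\le1\}\le e\tilde S/S$, we also have $\mathbb Q(D_j\le1,\ \tilde S\le\delta S)\le e\delta$ for every $\delta>0$. Thus $\omega(g)\to1$ in $\mathbb Q$-measure. By symmetry,
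$$\mathbb Q[\chi_j(g)\chi_j(g')]=\alpha(\Sigma)-o(1).\tag{A.10}$$

*Step 3: a limiting measure.* Add a variable $\sigma>0$. Let $\mathfrak m_N$ be the measure on $(\sigma,j,u,z,z')$ given by
$$\chi_j(g)\chi_j(g')\,n_j(u)\,d\sigma\,du\,\mathbb P(dz)\,\mathbb P(dz').$$
Put
$$y_i=\sigma e^{-u/2}e^{(L_i-D_i)(g)},\qquad x=\sum_{i\sim j}y_i,\qquad y=\sum_{i\not\sim j}y_i.$$
Define $y_i',x',y'$ in the same way from $(-u,g')$. Note that $y_i=(x+y)\tilde p_i$. Integrating first in $\sigma$, we get, for nonnegative $\psi$ and $G$,
$$\mathfrak m_N[\psi(x+y)G(j,g)]\le\Big(\int_0^\infty\psi\Big)\,\mathbb E\Big[\mathbb 1\{\omega>0\}\sum_j\tilde p_jG(j,g)\Big].\tag{A.11}$$
The same holds for the primed variables. Both bounds remain true if $\omega$ is replaced by $\mathbb 1\{\omega>0\}$ in $\mathfrak m_N$.

Along a subsequence, the images of $\mathfrak m_N$ under $(x,y,x',y')$ converge vaguely to a measure $\mathfrak m$ on $[0,\infty)^4$. By (A.11), convergence extends to continuous functions bounded by $Ce^{-c\{(x+y)\vee(x'+y')\}}$. The images of $\mathfrak m$ under $x+y$ and under $x'+y'$ are dominated by Lebesgue measure, and $\mathfrak m(cB)=c\,\mathfrak m(B)$ for $c>0$. Integrating in $\sigma$ and using $\tilde S\le S$ and (A.10), we obtain
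$$\lim\alpha(\Sigma)\le\mathfrak m\big[e^{-(x+y)\vee(x'+y')}\big].\tag{A.12}$$

In the next two steps, each error term is bounded by $Ce^{-c(x+y)}$ times a $\tilde p$-average, over finitely many indices besides $j$, of quantities of the form $\varepsilon_{ik}$, $|L_i|/N$ or $o(1)$, or else by the primed analogue. Such terms integrate to $o(1)$ by (A.8) and (A.11), and we call them *negligible*. They include all failures of transitivity of $\sim$. By (A.9), they also include the derivatives of $D_i$ and $\omega$ along vectors of length $O(N^{-1/2})$.

*Step 4: integration by parts in $u$.* We have $n_j'/n_j=-u/\ell_j^2$, which is negligible, and
$$\partial_u\ln y_i=q_{ij}-\tfrac12+o(1),\qquad\partial_u\ln y_i'=\tfrac12-q_{ij}+o(1).$$
Therefore $\mathfrak m[(x\partial_x-y\partial_y-x'\partial_{x'}+y'\partial_{y'})\psi]=0$ for every $\psi\in C_c^1([0,\infty)^4)$. This means that $\mathfrak m$ is invariant under
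$$(x,y,x',y')\mapsto(e^hx,\ e^{-h}y,\ e^{-h}x',\ e^hy'),\qquad h\in\mathbb R.$$
In particular, $\mathfrak m(x=0,\ y\le R)$ does not depend on $R>0$. It is at most $R$, so it vanishes. Likewise $\mathfrak m(x'=0)=0$.

We may thus use the coordinates $x=we^h$, $x'=we^{-h}$, $y=x'\zeta$, $y'=x\zeta'$. Invariance and homogeneity give
$$\mathfrak m=dw\,dh\,\mathfrak m_0(d\zeta,d\zeta')$$
for a measure $\mathfrak m_0$ on $[0,\infty)^2$. From $\mathfrak m[e^{-x-y}]\le1$, its primed version and (5),
$$\frac\pi2\,\mathfrak m_0[\zeta^{-1/2}]\le1,\qquad\frac\pi2\,\mathfrak m_0[\zeta'^{-1/2}]\le1.\tag{A.13}$$

*Step 5: integration by parts in $z$ and $z'$.* Let $\Pi_n$ be the sum of $y_{i_1}\cdots y_{i_n}$ over the tuples for which no two of $j,i_1,\dots,i_n$ are related by $\sim$, with $\Pi_0=1$. Define $\Pi'_n$ similarly. For nonnegative $\phi\in C_c^1((0,\infty)^2)$, put
$$V_{n,n'}(s,s')=s^ns'^{\,n'}\,\mathfrak m_N\big[\phi(x,x')\,\Pi_n\Pi'_{n'}\,e^{-sy-s'y'}\big].$$
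These functions are nonnegative for $s,s'>0$. By (A.11), they are holomorphic and locally uniformly bounded when $\operatorname{Re}s,\operatorname{Re}s'>0$. Along a further subsequence, they all converge together with their derivatives.

For each tuple, integrate by parts in $z$ along $d=\sum_av_{i_a}^\perp/\ell_{i_a}^2$, where $\perp$ denotes projection onto $v_j^\perp$. From (1) and (A.9),
$$\langle z,d\rangle=\sum_a\Big\{\frac12+\frac{L_{i_a}}{\ell_{i_a}^2}-q_{ji_a}\Big(\frac12+\frac u{\ell_j^2}\Big)\Big\},\qquad\partial_d\ln y_i=\sum_a(q_{ii_a}-q_{ij}q_{ji_a})+o(1).$$
Up to negligible terms, it follows that
$$\langle z,d\rangle=\frac n2,\qquad\partial_d\ln\prod_ay_{i_a}=n,\qquad\partial_dx=0,\qquad\partial_dy=\hat y,$$
where $\hat y$ is the sum of the $y_i$ with $i\not\sim j$ and $i\sim i_a$ for some $a$.

Write $V[\cdot]$ for $V_{n,n'}$ with an extra factor inserted in each term. The integration by parts reads
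$$\tfrac n2V_{n,n'}=nV_{n,n'}-sV[\hat y]+o(1).$$
By definition, $V_{n+1,n'}=sV[y-\hat y]$ and $sV[y]=(n-s\partial_s)V_{n,n'}$. The limits therefore satisfy
$$V_{n+1,n'}=\big(\tfrac n2-s\partial_s\big)V_{n,n'},$$
and the same relation holds in the primed variables. By induction,
$$(-r/2)^n(-r'/2)^{n'}\,\partial_r^n\partial_{r'}^{n'}\{V_{0,0}(r^2,r'^2)\}=V_{n,n'}(r^2,r'^2)\ge0.$$
So $(r,r')\mapsto V_{0,0}(r^2,r'^2)$ is completely monotone.

The function $\Lambda(r,r')=\mathfrak m_0[e^{-r^2\zeta-r'^2\zeta'}]$ is finite and smooth on $(0,\infty)^2$ by (A.13), and
$$V_{0,0}(r^2,r'^2)=\iint\phi(x,x')\,\Lambda(r\sqrt{x'},r'\sqrt x)\,dw\,dh.$$
Letting $\phi$ concentrate at $(1,1)$ exhibits $\Lambda$ as a pointwise limit of completely monotone functions, so $\Lambda$ is completely monotone.

By the Bernstein–Bochner theorem [4, Section 4.2], every completely monotone function on $(0,\infty)^2$ is the Laplace transform of a positive measure on $[0,\infty)^2$. Write
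$$\Lambda(r,r')=\int e^{-\sqrt2(rb+r'b')}\,\mathfrak n(db,db').$$
By uniqueness of Laplace transforms, $\mathfrak m_0$ is the mixture under $\mathfrak n$ of the laws of $(b^2/Z^2,b'^2/Z'^2)$. Then (A.13) becomes
$$\sqrt{\pi/2}\;\mathfrak n[1/b]\le1,\qquad\sqrt{\pi/2}\;\mathfrak n[1/b']\le1.\tag{A.14}$$

*Step 6: the constant.* After integration in $w$, (A.12) reads $\lim\alpha(\Sigma)\le\mathfrak n[\mathcal A]$, where
$$\mathcal A(b,b')=\mathbb E\int\frac{dh}{(e^h+e^{-h}b^2/Z^2)\vee(e^{-h}+e^hb'^2/Z'^2)}.$$
Let $\bar b=\sqrt{bb'}$, $P=(e^h+e^{-h}\bar b^2/Z^2)^{-1}$ and $P'=(e^{-h}+e^h\bar b^2/Z'^2)^{-1}$. Shifting $h$ by $\frac12\ln(b/b')$ gives
$$\mathcal A(b,b')=\bar b\;\mathbb E\int\frac Pb\wedge\frac{P'}{b'}\,dh.$$
This integral is unchanged when $P$ and $P'$ are exchanged. Also,
$$\frac Pb\wedge\frac{P'}{b'}+\frac{P'}b\wedge\frac P{b'}\le\Big(\frac1b+\frac1{b'}\Big)(P\wedge P').$$
By (4), it follows that
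$$\mathcal A(b,b')\le\frac12\Big(\frac1b+\frac1{b'}\Big)\sqrt{\frac\pi2}\;a(\bar b).$$
Together with (A.14), this gives $\lim\alpha(\Sigma)\le a^\star$. □

### A.3. Application to the MCTM algorithm

**Proof of Theorem 2.** The upper bound is Theorem 7 with $N=\ell^2$. For the lower bound, apply Proposition 3 with $K=\lfloor b\,\ell e^{\ell^2/8}\rfloor$, where $b$ maximizes $a$. □

**Proof of Theorem 1.** The tuning of Proposition 3 has $\ell^2\sim8\ln K$. With $b$ maximizing $a$, it gives $\lambda(\ell^2\mathrm I_K)\sim8a^\star\ln K$.

For the upper bound, take any sequence $\Sigma\in\mathcal C_K$, put $N=\ln K$, and fix $\epsilon\in(0,1)$. Candidates with $\ell_j^2<\epsilon N$ contribute at most $\epsilon N$ to the speed. By (3), those with $\ell_j^2>(8+\epsilon)N$ contribute $o(1)$.

Deleting both groups decreases $S$, so by (2) it can only increase the remaining $\alpha_j$. The remaining pool, when nonempty, satisfies (B1) and (B2). Theorem 7 then gives
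$$\lambda(\Sigma)\le\epsilon N+(8+\epsilon)N\,(a^\star+o(1))+o(1),$$
and $\epsilon$ is arbitrary.

Finally, suppose $\Sigma_K$ has constant diagonal $\ell_K^2$ and $\ell_K^2\,\alpha(\Sigma_K)\sim8a^\star\ln K$. Then $\ell_K\to\infty$, so Theorem 2 gives $\alpha(\Sigma_K)\le a^\star+o(1)$. By (3), $\ell_K^2\le(8+o(1))\ln K$. Both bounds must therefore be asymptotic equalities. □
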